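# Global Convergence of the Natural Option Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural option critic of Tiwari and Thomas (2019) learns temporally extended actions, or *options*, by following the natural gradient of the expected return. We ask whether this finds the best options. When options use function approximation, the return can have bad local maxima, and existing natural policy gradient theory does not give optimality. We answer three questions: **1)** how far can the natural gradient travel, **2)** where does it end, and **3)** which hypotheses does the answer need? First, if every state can start an episode, the Fisher length of every trajectory is bounded independently of the number of options. Second, with sufficiently many options and a Gaussian initialization of any variance, the return converges with high probability, at rate $O(1/\tau)$, to the supremum over *all* sets of options in the class. This holds for arbitrary log-linear features and, with damping, for analytic networks with bounded weights. It needs no realizability assumption, regularization of the return, injected noise or separation of time scales. Third, superpolynomially many options can be necessary, and the assumption on start states cannot be dropped.

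## Introduction

Hierarchical reinforcement learning rests on the idea that a few simple skills can be combined to solve a complicated task. A controller for walking need not know where the robot is going, provided that a higher level knows when to call it. The options framework (Sutton, Precup, and Singh 1999) describes such skills but does not say how to find them.

The option-critic architecture (Bacon, Harb, and Precup 2017) looks for them by gradient ascent on the return. Tiwari and Thomas (2019) replaced the ordinary gradient by the natural gradient (Amari 1998; Kakade 2001) in order to overcome plateaus. Neither paper shows that the resulting options are good ones, and recent work documents ways in which option-critic fails (Liu and Jing 2026).

If an option can represent every policy, one option is enough and nothing has to be discovered. The question has content when options are limited, for example because they cannot see the task (Frans et al. 2018), and when switching between them has a cost (Harb et al. 2018). The agent must then decide how to divide its work among options, what each should do, and when each should stop.

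We prove that the natural gradient solves this nonconvex problem when it is given enough options. To our knowledge, this is the first global optimality theorem for end-to-end option discovery with arbitrary features. The main step is to show that any agent can be replaced by one with $2|\mathcal S|+1$ options that has the same return *and the same natural gradient norm*. A finite-dimensional Łojasiewicz-type inequality then holds for every number of options at once.

The theorem does not follow from the presence of good options at initialization. We give an example, outside its hypotheses, in which good options are present and learning destroys them.

## Preliminaries and Notation

We consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,R,d_0,\gamma)$ with $n=|\mathcal S|$ and $0<\gamma<1$. The available actions may depend on the state. We treat discounting as random stopping: after action $a$ in state $s$, the episode moves to $s'$ with probability $\gamma P(s,a,s')$ and otherwise ends. Rows of $P$ may sum to less than one. An episode lasts at most $H=1/(1-\gamma)$ steps in expectation. Except in Theorem 4, we assume
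$$d_0(s)>0\quad\text{for every }s\in\mathcal S.$$

### Option Critic Framework

An option makes decisions at *choice points*. There is one choice point for the action in each state. There is another for each state that can be entered, where the option either terminates or continues. Termination may be forced or forbidden in specified states. Each termination incurs a deliberation cost $c\ge0$, which we include in the return.

An option with parameter $\omega\in\mathbb R^p$ takes alternative $a$ at choice point $i$ with probability $\kappa_\omega(i,a)>0$. We treat two classes, each with a damping constant $\lambda$.

**Log-linear options.** Here $\kappa_\omega(i,a)\propto\exp(\omega^Tf(i,a))$ for arbitrary features $f$, and $\lambda=0$. This includes the linear-softmax policies and sigmoid terminations of Tiwari and Thomas. After discarding parameter directions that have no effect, the differences $f(i,a)-f(i,a')$ span $\mathbb R^p$.

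**Network options.** Here $\kappa_\omega(i,a)$ is real analytic and $2\pi$-periodic in each coordinate of $\omega$, and $\lambda>0$ is arbitrary. This includes every network with analytic activations and softmax outputs whose weights are kept in $[-B,B]$ by writing them as $B\sin\omega_j$.

An *agent* $\Theta$ consists of $m$ options. Option $o$ has parameters $\xi_o=(\ell_o,\omega_o)\in\mathbb R^{n+p}$. At the start of an episode and after each termination, an option is drawn from the policy over options,
$$\pi_{\mathcal O}(s,o)=\frac{e^{\ell_o(s)}}{mZ(s)},\qquad Z(s)=\frac1m\sum_o e^{\ell_o(s)}.$$

Let $v(s)$ be the expected return from a selection in state $s$. It satisfies $\|v\|_\infty\le V:=H(\max|R|+c)$. The objective is $\rho=d_0^Tv$, and the benchmark is
$$\rho^*=\sup\{\rho(\Theta):\Theta\text{ is an agent with any number of options}\}.$$
If $c=0$ and the class can approximate each one-step primitive action, then $\rho^*$ is the optimal return of the MDP.

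Consider one execution of option $\omega$ from state $s$. Let $r_\omega(s)$ be its expected reward net of cost, $P_\omega(s,s')$ the probability that it terminates in $s'$, and $N_\omega(s,i)$ its expected number of visits to choice point $i$. The rows of $P_\omega$ sum to at most $\gamma$. The *advantage* of $\omega$ is
$$A(s,\omega;v)=r_\omega(s)+(P_\omega v)(s)-v(s).$$

Let $d(s)$ be the expected number of selections in $s$. The *usage* of option $o$ is the vector $x_o(s)=d(s)\pi_{\mathcal O}(s,o)$. Writing $|x|=\sum_sx(s)$, we have $d\ge d_0$ and $\sum_o|x_o|\le H$. The flow and Bellman equations are
$$\sum_o\big(x_o-P_{\omega_o}^Tx_o\big)=d_0,\qquad \sum_ox_o(s)A(s,\omega_o;v)=0\quad(s\in\mathcal S).\tag{1}$$
For a second agent, marked by primes, its flow equation gives the performance difference identity
$$\rho'-\rho=\sum_{o,s}x'_o(s)A(s,\omega'_o;v).\tag{2}$$

Constants denoted by $C$ may change from line to line. They depend on the MDP, the cost and the option class, but never on $m$.

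### Natural Gradients And Global Convergence

For tabular softmax policies, natural policy gradient reaches the optimal return at rate $O(1/\tau)$ (Agarwal et al. 2021). With function approximation, the general guarantees contain an approximation error (Agarwal et al. 2021) or assume closure under policy improvement (Bhandari and Russo 2024). Restricted classes do have suboptimal critical points, and DeWeese and Qu (2026) modify the gradient in order to escape them. Levy and Shimkin (2011) introduced natural actor-critic learning of all the components of an options agent.

The closest techniques come from the theory of wide neural networks. Chizat and Bach (2018) show that *if* the infinite-width gradient flow converges, its limit is optimal. Agazzi and Lu (2021) prove a conditional result of this kind for policy gradient. The condition can be removed by adding noise and regularization (Leahy et al. 2022), or by moving units slowly relative to their weights (Chizat 2022).

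We borrow from Chizat and Bach the idea that a unit which stays advantageous must grow without bound. Our length bound supplies the convergence that their argument assumes, and it lets us work directly with finitely many options.

## Fisher Information Matrix Over The Complete Path Manifold

Let the path $X$ record the states, selections, actions and termination decisions of an episode. For a positive vector $x\in\mathbb R^n$, define
$$G(x,\omega)=\sum_{s,i,a}x(s)N_\omega(s,i)\,\kappa_\omega(i,a)\,\nabla\ln\kappa_\omega(i,a)\,\nabla\ln\kappa_\omega(i,a)^T+\lambda|x|I,$$
$$g(x,\omega;v)=\sum_sx(s)\nabla_\omega A(s,\omega;v).$$
Every choice point is reached from some state, so $G$ is positive definite in both classes. The next lemma follows the path calculation of Bagnell and Schneider (2003).

**Lemma 1 (Complete Fisher Information Matrix).** *Along any differentiable curve of agents, put $u_o(s)=\frac{d}{d\tau}\ln\pi_{\mathcal O}(s,o)$ and*
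$$\|\dot\Theta\|_\Theta^2=\mathbb E\Big[\Big(\tfrac{d}{d\tau}\ln\Pr(X)\Big)^2\Big]+\lambda\sum_o|x_o|\,\|\dot\omega_o\|_2^2 .$$
*Then*
$$\|\dot\Theta\|_\Theta^2=\sum_o\Big(\sum_sx_o(s)u_o(s)^2+\dot\omega_o^TG(x_o,\omega_o)\dot\omega_o\Big),\tag{3}$$
$$\dot\rho=\sum_o\Big(\sum_sx_o(s)A(s,\omega_o;v)u_o(s)+g(x_o,\omega_o;v)^T\dot\omega_o\Big),\tag{4}$$
$$\|\dot v\|_\infty+\big\|\tfrac{d}{d\tau}\ln d\big\|_\infty\le C\|\dot\Theta\|_\Theta.\tag{5}$$

*Proof.* See the appendix.

In particular, when policies and terminations have separate parameters, the off-diagonal blocks between them are exactly zero.

### Compatible Function Approximation For The Complete Path Manifold

By (3) and (4), steepest ascent in this metric is the *natural option critic flow*
$$\dot\ell_o=A(\cdot,\omega_o;v),\qquad \dot\omega_o=w(x_o,\omega_o;v),\qquad w:=G^{-1}g.\tag{6}$$
The Bellman equation shows that $Z$ is constant along (6), so $u_o=A(\cdot,\omega_o;v)$. The norm $\Gamma$ of the natural gradient is given by
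$$\Gamma^2=\sum_oe(x_o,\omega_o;v),\qquad e(x,\omega;v)=\sum_sx(s)A(s,\omega;v)^2+g^TG^{-1}g.$$
By the Cauchy–Schwarz inequality, every curve satisfies $|\dot\rho|\le\Gamma\|\dot\Theta\|_\Theta$. Along the flow,
$$\|\dot\Theta\|_\Theta=\Gamma,\qquad\dot\rho=\Gamma^2.\tag{7}$$

The vector $w$ holds the weights of the option's compatible function approximation. It is unchanged when $x$ is multiplied by a positive number, so a rarely used option learns as fast as a frequently used one. It also remains well behaved when $G$ is nearly singular.

**Lemma 2 (Bounded Compatible Weights).** *For $\|v\|_\infty\le V$, the functions $A$ and $w$ are bounded and globally Lipschitz in $(\ln x,\omega,v)$.*

*Proof.* See the appendix.

The right side of (6) is therefore smooth and bounded, and the flow exists for all $\tau\ge0$.

## Length Of Trajectories On The Complete Path Manifold

Options affect one another only through the $2n$ equations (1). Those equations, and each option's contribution to $\Gamma^2$, are homogeneous of degree one in its usage. Carathéodory's theorem therefore lets us discard almost all options.

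**Lemma 3 (Reduction To Few Options).** *For every agent there is an agent with $K=2n+1$ options that has the same $v$, $\rho$ and $\Gamma$.*

*Proof.* See the appendix.

The smaller agent need not follow the same trajectory. It is useful because any inequality between $\rho$ and $\Gamma$ that holds for $K$ options now holds for all $m$. For $K$ options we adapt the argument of Kurdyka (1998) to the Fisher metric.

**Theorem 1 (Uniform Length Bound).** *There are constants $L,\epsilon_0>0$, independent of the number of options, with the following properties.*

1. *Every solution of (6), from any initialization, satisfies $\int_0^\infty\Gamma\,d\tau\le L$.*
2. *Every agent with $\rho\ge\rho^*-\epsilon_0$ satisfies $\Gamma\ge(\rho^*-\rho)/L$.*

*Proof.* See the appendix.

The parameters may still diverge, since deterministic decisions lie at finite Fisher distance. By (5), however, $v$ and $\ln d$ have uniformly bounded total variation.

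## Global Convergence To Optimal Options

Define the *mean advantage* of an option over the states from which it is called:
$$\bar A_o=\frac{1}{|x_o|}\sum_sx_o(s)A(s,\omega_o;v).$$
An option can lose mean advantage only when the agent as a whole moves.

**Lemma 4 (Persistence Of Advantage).** *There is a constant $C_1$ such that, along (6), every option satisfies*
$$\frac{d}{d\tau}\bar A_o\ge-C_1\Gamma,\qquad\frac{d}{d\tau}\ln|x_o|\ge\bar A_o-C_1\Gamma.$$

*Proof.* See the appendix.

**Theorem 2 (Global Convergence).** *Fix the MDP, the cost and a class of log-linear or network options. For every $\sigma>0$ there are finite $T$ and $m_0$ with the following property. If $\xi_1,\dots,\xi_m$ are drawn independently from $\mathcal N(0,\sigma^2I)$, then with probability at least $1-m_0/m$ the flow (6) satisfies*
$$\rho^*-\rho(\tau)\le\frac T\tau\qquad\text{for all }\tau>0.$$
*For $\sigma\le1$, both $T$ and $\ln m_0$ are at most $C\sigma^{-C}$.*

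*Proof.* See the appendix.

The number $m_0$ does not depend on a target accuracy. One finite agent converges to $\rho^*$ exactly.

The proof runs as follows. At any fixed time, a large population still covers a bounded region of parameter space. If the agent is far from optimal, some fraction of its options therefore has positive mean advantage. By Lemma 4, their usage grows exponentially until the agent has moved a fixed distance. Usage is bounded, so the agent must move. By Theorem 1, this can happen only a bounded number of times.

## Incremental Algorithm

Both directions in (6) can be estimated from episodes. The advantage $A(s,\omega_o;v)$ is the mean return after selecting $o$ in $s$, minus the mean return after any selection in $s$. Let $Y$ denote the return following a choice. Then $w(x_o,\omega_o;v)$ minimizes
$$\mathbb E\Big[\sum_{\text{choices }(i,a)\text{ made by }o}\big(w^T\nabla\ln\kappa_{\omega_o}(i,a)-Y\big)^2\Big]+\lambda|x_o|\,\|w\|_2^2.$$
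As in Tiwari and Thomas, this problem can be treated by stochastic gradient steps without storing a matrix.

**Algorithm 1: Natural Option Critic With Many Options**

1. Draw each $\xi_o$ independently from $\mathcal N(0,\sigma^2I)$.
2. With the agent held fixed, obtain estimates $\hat A_o$ and $\hat w_o$ for every option.
3. Set $\ell_o\leftarrow\ell_o+\alpha\hat A_o$ and $\omega_o\leftarrow\omega_o+\alpha\hat w_o$, and return to step 2.

**Corollary 1.** *For every $\epsilon>0$ there is $\alpha_0>0$, independent of $m$, such that the following holds on the event of Theorem 2. If $0<\alpha\le\alpha_0$ and every estimate has Euclidean error at most $\alpha_0$, then $\rho\ge\rho^*-\epsilon$ after $\lceil2T/(\alpha\epsilon)\rceil$ iterations.*

*Proof.* See the appendix.

## Examples

Two domains show the limits of Theorem 2. Both use log-linear options.

**Many Tasks With A Safe Action:** There are $n$ equally likely start states and actions $0,1,\dots,n$. The episode ends after one action. In state $s$, action $s$ pays $1$, action $0$ pays $n^{-1/2}$, and every other action pays $0$. Options cannot see the state: they choose $a$ with probability proportional to $e^{\omega_a}$, where $\omega_0=0$. With $n$ options the return can approach $\rho^*=1$.

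**Theorem 3 (Many Options Are Necessary).** *For sufficiently large $n$, and for all $m$ and $\sigma$, the flow in this domain satisfies $\rho(\tau)\to n^{-1/2}$ with probability at least*
$$1-4nm\exp\Big(-\frac{\ln^2n}{512\,\sigma^2}\Big).$$

*Proof.* See the appendix.

Thus unit-variance initialization can require $n^{\Omega(\log n)}$ options. For a fixed domain of this kind, Theorems 2 and 3 place the logarithm of the required number between two powers of $1/\sigma$ as $\sigma\to0$.

**A Neglected Branch:** Tabular natural policy gradient needs no assumption on $d_0$. The natural option critic does.

**Theorem 4 (Start State Coverage Is Necessary).** *For every $\sigma>0$ and $\delta\in(0,1)$ there is a three-state MDP, with one start state from which the others are reachable, such that*
$$\Pr\Big(\lim_{\tau\to\infty}\rho(\tau)\le\delta\rho^*\Big)\to1\qquad\text{as }m\to\infty,$$
*where $\rho^*>0$.*

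*Proof.* See the appendix.

In this domain the initial options already include a nearly optimal set when $m$ is large. If they were frozen, training only $\pi_{\mathcal O}$ would find it, by the tabular theorem of Agarwal et al. (2021). The failure occurs because a frequently visited state retrains the options that a rarely visited state needs.

## Discussion

Following the natural gradient of the return is enough to discover optimal options, provided that there are many of them and every state can start an episode. Two properties of the Fisher metric drive the proof. It is homogeneous in the usage of each option, which permits the reduction to few options. It also assigns finite length to curves along which probabilities move monotonically to zero or one.

The constants come from o-minimality and are not explicit. Theorem 3 rules out a polynomial bound on the number of options, and we give no bound on the number of episodes needed in Algorithm 1. The policy over options is tabular, and different options do not share trainable parameters.

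Our flow differs from the algorithm of Tiwari and Thomas in its treatment of the higher level. We train the policy over options by natural gradient, whereas they use Q-learning. Our paths also record a termination when the same option is selected again, because it incurs the deliberation cost. Their termination matrix does not record this event, and it agrees with ours as the probability of reselection tends to zero. We also omit their eligibility traces and step normalization. Extending Theorem 2 to greedy selection or to shared representations remains open.

## Appendix

### Proof Of Lemma 1

The score $\frac{d}{d\tau}\ln\Pr(X)$ is the sum of the scores of the decisions on the path. Each term has conditional mean zero given the preceding history. For a fixed agent and velocity the terms are bounded, and their number has a geometric tail. Cross terms therefore have expectation zero, and the second moment is the expected sum of the conditional variances. There are $d(s)$ selections in $s$ on average, and option $o$ visits $i$ an average of $\sum_sx_o(s)N_{\omega_o}(s,i)$ times. This gives (3).

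Differentiate (2) with respect to the primed agent at $\Theta'=\Theta$, using $\dot x_o=x_o\,(u_o+\frac{d}{d\tau}\ln d)$. The terms containing $\frac{d}{d\tau}\ln d$ vanish by the Bellman equation. This gives (4).

Both $d_0(s)v(s)$ and $d(s)$ have the form $\mathbb E[F(X)]$, where $|F|$ is at most a constant times the episode length. For the first, $F$ is the return multiplied by the indicator of $S_0=s$. For the second, $F$ counts selections in $s$. Thus $\mathbb E[F^2]\le C$, and
$$\Big|\frac{d}{d\tau}\mathbb E[F]\Big|=\Big|\mathbb E\Big[F\,\frac{d}{d\tau}\ln\Pr(X)\Big]\Big|\le C\|\dot\Theta\|_\Theta.$$
Since $d(s)\ge d_0(s)>0$, (5) follows. ∎

### Proof Of Lemma 2

Let $Q(i,a)$ be the expected remaining net reward of an execution after choosing $a$ at $i$, including the terminal payoff $v(s')$ if it terminates in $s'$. Then $|Q|\le C$. The policy gradient formula for one execution is
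$$\nabla_\omega A(s,\omega;v)=\sum_{i,a}N_\omega(s,i)\,\kappa_\omega(i,a)\,Q(i,a)\,\nabla\ln\kappa_\omega(i,a),$$
and $\nabla_\omega Q$ has the same form. In both classes $\nabla\ln\kappa_\omega$ is bounded, as is the expected number of choices. Also, $A$ and $Q$ are affine in $v$ with bounded coefficients. Hence both are bounded and Lipschitz.

For network options, $w$ is a smooth function of $(x/|x|,\omega,v)$ on the compact product of a closed simplex, a torus and a cube. The map $\ln x\mapsto x/|x|$ is Lipschitz, so the claim follows.

For log-linear options, $G$ and $g$ are sums of covariances. Write each covariance as half the expected product of differences between two independent draws. This shows that $w$ solves a weighted least squares problem with one row for each $j=(i,a,a')$. Its rows, targets and weights are
$$F_j=\big(f(i,a)-f(i,a')\big)^T,\qquad y_j=Q(i,a)-Q(i,a'),$$
$$\nu_j=\kappa_\omega(i,a)\,\kappa_\omega(i,a')\sum_sx(s)N_\omega(s,i)>0.$$
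The matrix $F$ is fixed and has rank $p$. Cramer's rule and the Cauchy–Binet formula give the classical identity (see Ben-Tal and Teboulle 1990)
$$w=\sum_Jt_JF_J^{-1}y_J,\qquad t_J\propto\det(F_J)^2\prod_{j\in J}\nu_j,\qquad\sum_Jt_J=1,$$
where $J$ ranges over the sets of $p$ linearly independent rows. Hence $w$ is bounded. The weights $t_J$ are a softmax of affine functions of the $\ln\nu_j$, so it remains to show that each $\ln\nu_j$ is Lipschitz.

Let $M$ be the substochastic transition matrix between choice points during an execution, and let $N=(I-M)^{-1}$. The numbers $N_\omega(s,i)$ are entries of $N$. Each partial derivative in $\omega$ satisfies $|\partial M|\le CM$ entrywise, so
$$|\partial N|=|N(\partial M)N|\le CNMN\le CN^2 .$$
If $h_{ij}$ is the probability of reaching $j$ from $i$, then $N_{ij}=h_{ij}N_{jj}$ and $N_{ik}\ge h_{ij}N_{jk}$. Therefore $N_{ij}N_{jk}\le N_{jj}N_{ik}\le HN_{ik}$. Summing over $j$ gives $N^2\le CN$, and so $|\partial N|\le CN$. It follows that $\ln\nu_j$ has bounded derivatives in $(\ln x,\omega)$. ∎

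### Proof Of Lemma 3

Fix an agent with value function $v$. Associate with option $o$ the vector
$$z_o=\Big(x_o-P_{\omega_o}^Tx_o,\ \ \big(x_o(s)A(s,\omega_o;v)\big)_{s\in\mathcal S},\ \ e(x_o,\omega_o;v)\Big)\in\mathbb R^{2n+1}.$$
By (1), $\sum_oz_o=(d_0,0,\Gamma^2)$. Carathéodory's theorem for cones gives a set $J$ of at most $2n+1$ options, and numbers $t_o>0$, such that
$$\sum_{o\in J}t_oz_o=(d_0,0,\Gamma^2).$$
The set $J$ is nonempty because $d_0\ne0$.

Put $\tilde x_o=t_ox_o$. Since $G$ and $g$ are linear in $x$, we have $e(\tilde x_o,\omega_o;v)=t_oe(x_o,\omega_o;v)$. Thus the vectors $\tilde x_o$ and $v$ satisfy (1), and $\sum_{o\in J}e(\tilde x_o,\omega_o;v)=\Gamma^2$.

Consider the agent with options $(\omega_o)_{o\in J}$ and $\tilde\pi_{\mathcal O}(s,o)=\tilde x_o(s)/\sum_{o'\in J}\tilde x_{o'}(s)$. Its transition matrix between selections has row sums at most $\gamma$, so its flow and Bellman equations have unique solutions. Its usages are therefore $\tilde x_o$, its value function is $v$, and its gradient norm is $\Gamma$.

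Splitting the usage of one option among identical copies changes none of these sums. We can therefore bring the number of options to exactly $K$. ∎

### Proof Of The Uniform Length Bound

Call a set or function *definable* if it can be described by a first-order formula involving real constants, arithmetic, order, the exponential function, and analytic functions restricted to compact boxes. This structure is o-minimal (van den Dries and Miller 1994). We use two standard consequences (van den Dries 1998, Chapters 3, 6 and 7).

* **Choice.** A definable family of nonempty sets has a definable selection.
* **Uniform monotonicity.** Let $h(y,\delta)$ be a definable real function, with $y$ in an interval. There is an integer $M$ such that, for every $\delta$, removing at most $M$ points leaves intervals on each of which $h(\cdot,\delta)$ is $C^1$ and monotone.

Consider agents with $K$ options. For network options, use periodicity to restrict each $\omega_o$ to $[0,2\pi]^p$. The functions $\rho$ and $\Gamma$ are definable, since they are obtained from decision probabilities and their derivatives by arithmetic and a square root.

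The range $\mathcal I$ of $\rho$ is a bounded interval. By Lemma 3 it contains the return of every agent, so $\sup\mathcal I=\rho^*$. If $\mathcal I$ is a point, then $\Gamma=0$ everywhere and there is nothing to prove. Otherwise define the definable function
$$\psi(y)=\inf\{\Gamma(\Theta):\Theta\text{ has }K\text{ options and }\rho(\Theta)=y\},\qquad y\in\mathcal I.$$
By Lemma 3,
$$\Gamma\ge\psi(\rho)\quad\text{for every agent, with any number of options.}\tag{8}$$

For $y\in\mathcal I$ and $\delta>0$, choose definably an agent $\Theta(y,\delta)$ with $K$ options, return $y$, and $\Gamma\le\psi(y)+\delta$. Let $q_j$ run over its finitely many decision probabilities, including those of $\pi_{\mathcal O}$. Let a prime denote differentiation in $y$. Each selection state or choice point is visited at most $H$ times in expectation, so (3) gives
$$\|\Theta'\|_\Theta\le2\sqrt H\sum_j\big|(\sqrt{q_j})'\big|+\sqrt{\lambda H}\sum_o\|\omega_o'\|_1.$$

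By uniform monotonicity, apart from finitely many points, $\mathcal I$ splits into intervals on which $\Theta(\cdot,\delta)$ is $C^1$ and all its coordinates and all $q_j$ are monotone. The number of intervals is bounded independently of $\delta$. On each interval $\sqrt{q_j}$ varies by at most $1$. When $\lambda>0$, each coordinate of $\omega_o$ varies by at most $2\pi$. Hence $\int_{\mathcal I}\|\Theta'\|_\Theta\,dy\le L$ for some $L$ independent of $\delta$.

On these intervals, $1=d\rho/dy\le(\psi(y)+\delta)\|\Theta'\|_\Theta$. Therefore
$$\int_{\mathcal I}\frac{dy}{\psi(y)+\delta}\le L\quad\text{for all }\delta>0,\qquad\text{and so}\qquad\int_{\mathcal I}\frac{dy}{\psi(y)}\le L.\tag{9}$$

Now take any solution of (6), with any $m$. Its return is nondecreasing. By (7), (8) and (9),
$$\int_0^\infty\frac{\Gamma^2}{\Gamma+\delta}\,d\tau\le\int_0^\infty\frac{\dot\rho}{\psi(\rho)+\delta}\,d\tau\le L.$$
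Letting $\delta\downarrow0$ proves the first claim.

For the second, choose $\epsilon_0$ so that $\psi$ is monotone on $(\rho^*-2\epsilon_0,\rho^*)\subset\mathcal I$. Let $\rho^*-\epsilon_0\le y<\rho^*$. If $\psi$ is nonincreasing, then $\psi\le\psi(y)$ on $(y,\rho^*)$. If it is nondecreasing, then $\psi\le\psi(y)$ on $(y-\epsilon_0,y)$. Either interval has length at least $\rho^*-y$, so (9) gives $\psi(y)\ge(\rho^*-y)/L$. The claim follows from (8). ∎

### Proof Of Lemma 4

Fix an option and put $\mu=x_o/|x_o|$, $A=A(\cdot,\omega_o;v)$ and $\zeta=\frac{d}{d\tau}\ln d$. Along (6) we have $\frac{d}{d\tau}\ln x_o=A+\zeta$. Hence
$$\frac{d}{d\tau}\ln|x_o|=\bar A_o+\mathbb E_\mu[\zeta],$$
$$\frac{d}{d\tau}\bar A_o=\operatorname{Var}_\mu(A)+\frac{g^TG^{-1}g}{|x_o|}+\operatorname{Cov}_\mu(A,\zeta)+\mathbb E_\mu\big[(P_{\omega_o}-I)\dot v\big].$$
The first two terms in the second formula are nonnegative. Since $A$ is bounded, (5) and (7) bound every term containing $\zeta$ or $\dot v$ by $C\Gamma$ in absolute value. ∎

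### Proof Of Global Convergence

We take $\sigma\le1$ and keep the constants independent of $\sigma$. For $\sigma>1$ the same argument applies with constants that depend on $\sigma$.

**Step 1: the initial population.** Each $Z(s)$ is an average of $m$ independent lognormal variables. By Chebyshev's inequality, the event
$$\mathcal Z=\{|\ln Z(s)|\le C\text{ for all }s\}$$
fails with probability at most $C/m$.

For $R\ge1$, take a $\frac12e^{-R}$-net of the ball of radius $R$ in $\mathbb R^{n+p}$, with at most $e^{CR}$ points. A ball of radius $\frac12e^{-R}$ about a net point has Gaussian measure at least $2h(R)$, where
$$h(R)=\exp(-C_2R^2/\sigma^2)$$
and $C_2$ is a sufficiently large constant.

Let $\mathcal E_R$ be the event that *every* ball of radius $e^{-R}$, with center of norm at most $R$, contains at least $mh(R)$ of the initial points. Each such ball contains one of the net balls. Chebyshev's inequality and a union bound give
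$$\Pr(\mathcal E_R^c)\le\frac{e^{CR}}{m\,h(R)}.\tag{10}$$

**Step 2: advantageous options exist at later times.** Put $\Delta=\epsilon_0/(8H)$. We claim that there is a constant $C_3\ge1$ with the following property. Let $R(t)=C_3(1+t)$. On $\mathcal Z\cap\mathcal E_{R(t)}$, if $\rho(t)<\rho^*-\epsilon_0$, then
$$\sum_{o:\ \bar A_o(t)\ge2\Delta}|x_o(t)|\ge h(R(t)).\tag{11}$$

Fix, once and for all, a comparison agent with return at least $\rho^*-\epsilon_0/2$. Its total usage is at most $H$. By (2), one of its finitely many options $\omega'$ and some state $s$ satisfy $A(s,\omega';v_t)\ge4\Delta$.

An option with parameters $(\ell,\omega)$ at time $t$ has usage $d_te^{\ell}/(mZ)$, with operations taken entrywise. The entries of $d_t$ and $Z$ are bounded above and away from zero, and $A$ is bounded and Lipschitz. Hence there are constants $\Lambda,r>0$ such that any option within distance $r$ of
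$$\xi^*=(\Lambda\mathbf 1_s,\omega')$$
at time $t$ has $\bar A_o\ge2\Delta$ and $|x_o|\ge1/m$. Indeed, a large $\Lambda$ concentrates its usage on $s$.

Along the realized trajectory, every option solves the same equation $\dot\xi=b_\tau(\xi)$, where
$$b_\tau(\ell,\omega)=\Big(A(\cdot,\omega;v_\tau),\ w\big(d_\tau e^{\ell}/Z,\omega;v_\tau\big)\Big).$$
The factor $1/m$ disappears because $w$ is invariant under scaling of usage. By Lemma 2, $b_\tau$ is bounded by $C$ and is $C$-Lipschitz.

Solve this equation backward from $\xi^*$ at time $t$. The resulting initial point $\xi^0$ has norm at most $\|\xi^*\|_2+Ct$. By Grönwall's inequality, every option that starts within $re^{-Ct}$ of $\xi^0$ is within $r$ of $\xi^*$ at time $t$.

Choose $C_3$ so that $\|\xi^0\|_2\le R(t)$ and $e^{-R(t)}\le re^{-Ct}$. On $\mathcal E_{R(t)}$ there are then at least $mh(R(t))$ such options, which proves (11). The dependence of $\xi^0$ on the random trajectory causes no difficulty, because $\mathcal E_R$ covers all centers simultaneously.

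**Step 3: the flow comes within $\epsilon_0$ of the optimum.** Define deterministic times by
$$t_0=0,\qquad t_{k+1}=t_k+2+\frac1\Delta\ln\frac{H}{h(R(t_k))},$$
and let $k^*=\lceil C_1L/\Delta\rceil$. Work on the intersection of $\mathcal Z$ with the events $\mathcal E_{R(t_k)}$ for $k<k^*$.

Suppose that $\rho(t_{k^*})<\rho^*-\epsilon_0$. By Theorem 1, some $k<k^*$ satisfies
$$C_1\int_{t_k}^{t_{k+1}}\Gamma\,d\tau\le\Delta.$$
The return is nondecreasing, so (11) applies at $t_k$. By Lemma 4, every option counted there has $\bar A_o\ge\Delta$ throughout $[t_k,t_{k+1}]$. By the same lemma, the logarithm of its total usage increases by at least $\Delta(t_{k+1}-t_k)-\Delta$. The combined usage of these options at $t_{k+1}$ is therefore at least
$$h(R(t_k))\,e^{\Delta(t_{k+1}-t_k)-\Delta}=He^\Delta>H,$$
which is impossible. Thus $\rho(t_{k^*})\ge\rho^*-\epsilon_0$.

**Step 4: the rate.** For $\tau>t_{k^*}$, Theorem 1 and (7) give $\dot\rho\ge(\rho^*-\rho)^2/L^2$. Integration yields
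$$\rho^*-\rho(\tau)\le\frac{L^2}{\tau-t_{k^*}}.$$
The gap never exceeds $2V$, so the theorem holds with $T=2L^2+4Vt_{k^*}$.

Finally, $1+t_{k+1}\le C\sigma^{-2}(1+t_k)^2$, and $k^*$ is independent of $\sigma$ and $m$. Hence $t_{k^*}\le C\sigma^{-C}$. By (10), the total failure probability is at most $\exp(C\sigma^{-C})/m$. ∎

### Proof Of Corollary 1

Measure parameter changes in the norm $\max_o\|\xi_o\|_2$. At unit speed in this norm, every log decision probability changes at speed at most $C$. Thus (3) gives $\|\dot\Theta\|_\Theta\le C$. By (5), the functions $v$, $\rho$, $\ln d$ and $\ln x_o$ are Lipschitz, uniformly in $m$. By Lemma 2, the whole vector field (6) is bounded and Lipschitz, also uniformly in $m$.

The standard Grönwall estimate for Euler's method now places iterate $k$ within $C\alpha_0e^{Ck\alpha}$ of the flow at time $k\alpha$. Take $\alpha_0\le1$ and $k=\lceil2T/(\alpha\epsilon)\rceil$. The flow then has gap at most $\epsilon/2$, and $k\alpha\le2T/\epsilon+1$. A sufficiently small $\alpha_0$ makes the difference between the two returns at most $\epsilon/2$. ∎

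### Proof That Many Options Are Necessary

Let $b=n^{-1/2}$ and $B=\frac1{16}\ln n$. By the Gaussian tail bound, all $2nm$ initial coordinates lie in $[-B,B]$ with the stated probability. Assume that they do.

Write $\pi_o(a)$ for the action probabilities of option $o$, and put $\mu_o=x_o/|x_o|$. In this domain (6) gives
$$\dot\omega_{o,s}=\mu_o(s)-b,\qquad\pi_{\mathcal O}(s,o)\propto\exp\Big(\ell_o(s)\big|_{\tau=0}+\int_0^\tau\pi_o(s)\,dt+b\int_0^\tau\pi_o(0)\,dt\Big),$$
where the normalization is over $o$.

Let $\tau^*$ be the first time at which $\int_0^\tau\pi_o(s)\,dt=1$ for some $o$ and some $s\ge1$. Until then, the first two terms of the exponent sum to a number in $[-B,B+1]$, and the third does not depend on $s$. Hence $\pi_{\mathcal O}(s,o)/\pi_{\mathcal O}(s',o)\le e^{4B+2}$. For large $n$ it follows that
$$\mu_o(s)\le q:=e^{4B+2}/n=e^2n^{-3/4}\le b/2.$$
Thus $\omega_{o,s}\le B-b\tau/2$ and $|\omega_{o,s}-\omega_{o,s'}|\le2B+q\tau$ for $s,s'\ge1$. Consequently,
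$$\pi_o(s)\le\min\big\{e^{2B+q\tau}/n,\ e^{B-b\tau/2}\big\}.$$
Use the first bound before time $1/q$ and the second afterward. For large $n$,
$$\int_0^{\tau^*}\pi_o(s)\,dt\le e^{-2B-1}+2n^{9/16}\exp\Big(-\frac{n^{1/4}}{2e^2}\Big)<1.$$
Therefore $\tau^*=\infty$. Every option converges to action $0$, and $\rho\to b$. ∎

### Proof That Start State Coverage Is Necessary

Put $\eta=\delta/3$, and choose $\gamma$ so that $\eta\gamma H\ge\ln H+5$. The states are $0,1,2$, and episodes start in $0$. Termination is forced after every step, and $c=0$. An option has parameters $\omega=(\theta',\theta)$.

* In state $0$, action *go* has probability $e^{\theta'}/(1+e^{\theta'})$, pays $0$ and leads to state $2$. The other action pays $2\eta\gamma H$ and leads to state $1$.
* States $1$ and $2$ have one special action and $k$ ordinary actions, with $k$ chosen below. The special action has probability $u(\theta)=e^\theta/(k+e^\theta)$.
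* In state $1$, the special action pays $0$, ordinary actions pay $1$, and the episode ends.
* In state $2$, the special action pays $1$, ordinary actions pay $0$, and the state does not change.

Here $\rho^*=\gamma H$. All usages are positive, so (3), (4) and Lemma 2 still apply. In particular, (6) is defined for all time and its return is nondecreasing.

Let $z$ be the overall probability of *go*, and let $\bar u=\sum_o\pi_{\mathcal O}(2,o)u(\theta_o)$. Then
$$v(2)=H\bar u,\qquad 0\le v(1)\le1,\qquad d(2)/d(1)=Hz/(1-z).$$
In state $0$, the log probability of an option–action pair grows at a rate equal to the advantage of that action, regardless of the option. Hence
$$\frac{d}{d\tau}\ln\frac z{1-z}=\gamma H\bar u-2\eta\gamma H-\gamma v(1).\tag{12}$$

Put $y_o=\ln(x_o(2)/x_o(1))$. Equation (6) gives $\dot\theta_o=\tanh(y_o/2)$. Option advantages in states $1$ and $2$ have absolute value at most $1$. As long as $\bar u\le\eta$, (12) therefore gives
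$$\dot y_o\le-\eta\gamma H+2\le-(\ln H+3).$$

In the rest of the proof, $\ell_o$ denotes its initial value. By the law of large numbers, as $m\to\infty$ we have $z(0)\to1/2$ and $Z(1)/Z(2)\to1$. With probability tending to one, every option thus satisfies
$$y_o(0)\le\ln H+\tau_o,\qquad\text{where }\tau_o=1+|\ell_o(1)|+|\ell_o(2)|.$$

While $\bar u$ has not exceeded $\eta$, it follows that $y_o\le-2$ after time $\tau_o$. Hence $\dot\theta_o\le-1/2$ after that time, and $\dot\theta_o\le1$ before it. With $E_o=e^{\theta_o(0)+\tau_o}$, we obtain
$$u(\theta_o)\le E_o/k,\qquad\int_0^\tau u(\theta_o)\,dt\le\tau_o+2\ln(1+E_o).$$
Since $\frac{d}{d\tau}\ln\pi_{\mathcal O}(2,o)=u(\theta_o)-\bar u\le u(\theta_o)$,
$$\bar u\le\frac1k\cdot\frac{1}{mZ(2)}\sum_oe^{\ell_o(2)+\tau_o}(1+E_o)^2E_o.\tag{13}$$

The second factor converges in probability to a finite constant $C_\sigma$ that does not depend on $k$. Choose $k>2C_\sigma/\eta$. With probability tending to one, the right side of (13) is then strictly less than $\eta$. The bound holds at time zero, so by continuity $\bar u$ never reaches $\eta$.

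By (12), $z\to0$. Therefore
$$\lim_{\tau\to\infty}\rho(\tau)\le2\eta\gamma H+1\le3\eta\gamma H=\delta\rho^*.\qquad∎$$
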